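# Locality and Equilibrium in Convolutional GANs: The Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Ge, Liang, Ma and Zhang proved that the GAN game has an approximate pure equilibrium once the generator gets one more layer and polynomially more parameters. They asked whether such equilibria exist for convolutional architectures. We answer this for fully convolutional nets. Suppose images have $r$ axes, each generated pixel reads noise in a box of side $k$, and the discriminator inspects patches of side $w\le k$. For the Wasserstein objective, the worst-case threshold for an $\epsilon$-approximate pure equilibrium is exactly
$$\epsilon^*=\frac12\left[1-\left(\frac{k-w+1}{k+w-1}\right)^r\right].$$
A similar formula holds for general concave objectives. Below the threshold no amount of width helps. Above it, a generator whose size is independent of the image size suffices, and the classical *dead leaves* model is optimal.

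For large patches the same constant also limits infinite mixtures of generators, and determines how much of a non-repetitive training set a generator can copy.

## 1 Introduction

A generative adversarial net (Goodfellow et al., 2014) is trained by a game. A *generator* turns Gaussian noise into images, and a *discriminator* tries to tell them from real ones. Training maintains one net for each player, so the relevant solution concept is a pure equilibrium. Exact pure equilibria can fail to exist (Farnia and Ozdaglar, 2020).

Arora et al. (2017) showed that approximate ones exist for every target distribution. Their proof has two steps. First, a mixture of $\tilde O(p/\epsilon^2)$ generators fools all discriminators with $p$ parameters (their Theorem 4.2). Second, a *selector* that picks one component at random folds the mixture into a single net, one layer deeper (their Theorem 4.3). They point out that the selector is foreign to the convolutional nets used in practice, and leave open whether structured architectures have pure equilibria.

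The difficulty is clearest for *fully convolutional* generators (Jetchev et al., 2016) playing against *patch discriminators* (Jetchev et al., 2016; Isola et al., 2017). Here each pixel sees only nearby noise. A selector would require all pixels to agree on one random choice, and distant pixels are independent. But the discriminator is also local, so agreement is needed only within a typical patch. How often can that be arranged?

Qualitative answers and orders of magnitude are known. Jetchev et al. (2016) observed that their generator cannot produce regular textures. Hutchcroft et al. (2026) show that agents on a graph can coordinate locally with small loss exactly when the graph is amenable. On grids they achieve loss of order $1/k$. Closest to our question, Najafgholizadeh and Afsharchi (2026) study examples whose local constraints carry a quantity along an axis. They show that a local generator faithful to such an example produces forbidden windows at density of order at least $1/k$, and that this order is attained. In one dimension, the winnowing rule of Schleimer et al. (2003) makes two adjacent windows select different positions with probability $2/(k+1)$. Kille et al. (2024) proved a matching lower bound for forward selection rules by running them on a short cycle, a device we borrow. To our knowledge, no exact answer was known for images.

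### 1.1 Our Contributions

All our results are governed by the number
$$\alpha=\left(\frac{k-w+1}{k+w-1}\right)^r .$$

Section 3 proves the lower bound. The target is a flat image with a random gray level. Whatever the width of the generator, a two-layer discriminator accepts nearly all real patches and at most about an $\alpha$ fraction of generated ones (Theorem 3.1). This rules out approximate pure equilibria, although small mixed equilibria exist. The main new ingredient is a sharp packing inequality on the discrete torus.

Section 4 gives a matching construction for every target (Theorem 4.1). So the single extra layer of Arora et al. has to be replaced by a multiplicative increase in receptive field. For the Wasserstein objective, $k=(1+o(1))\,r(w-1)/\epsilon$ is necessary and sufficient as $\epsilon\to0$. For example, take $r=2$ and stride-one $3\times3$ kernels. Against the receptive field of a five-layer discriminator, a six-layer generator concedes an advantage above $0.98$. Reducing the advantage to $0.1$ takes about 38 times the discriminator's depth.

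Section 5 shows that for large patches the bound is not special to that target, or to pure strategies. One fixed discriminator enforces it against all mixtures, even infinite ones (Theorem 5.1). Up to a small error, $\alpha$ is also the largest fraction of its patches that a generator can copy from *any* non-repetitive training set (Corollary 5.1).

## 2 Preliminaries

**Notations.** Write $[k]=\{0,\dots,k-1\}$ and $\sigma(t)=\max\{t,0\}$. An image assigns a vector in $[0,1]^c$ to each pixel of $\mathbb Z_n^r$, so padding is circular. A *window* is a set $x+[w]^r$, the point $x$ is its *corner*, and its content is a *patch*. The *patch law* of a random image is the distribution of the patch at a uniformly random corner. We write $u\sim v$ for adjacent pixels of $[w]^r$. An *arc* is a set of cyclically consecutive residues. Throughout, $k\ge w\ge2$ and $n\ge k+w-1$.

**Generators and discriminators.** The noise $h=(h_u)_{u\in\mathbb Z_n^r}$ consists of independent standard Gaussian vectors of any common dimension.

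**Definition 1.** Let $s$ divide $n$. A generator $G$ is *$(k,s)$-local* if
$$G(h)_v=g_{\,v\bmod s}\big((h_{v+u})_{u\in[k]^r}\big)$$
for some measurable maps $g_j$, $j\in\mathbb Z_s^r$. When $s=1$ we say that $G$ is *$k$-local*.

A stack of $\ell$ stride-one convolutions with kernel side 3 is $(2\ell+1)$-local, regardless of widths, activations and additional $1\times1$ layers. A stack of transposed convolutions with total upsampling factor $s$ is $(k,s)$-local if each noise variable influences a box of side at most $k$. Noise may be injected at any resolution.

A discriminator is a measurable map $D$ from patches to $[0,1]$.

**Objective functions.** The measuring function $\phi:[0,1]\to[-\Delta,\Delta]$ is concave, nondecreasing and $L_\phi$-Lipschitz. Let $\mu$ and $\nu_G$ be the patch laws of the target and the generator. Averaging the GAN objective over windows gives the payoff
$$F(G,D)=\mathbb E_{y\sim\mu}[\phi(D(y))]+\mathbb E_{y\sim\nu_G}[\phi(1-D(y))]-2\phi(1/2).$$
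The constant discriminator $1/2$ has payoff $0$. For the Wasserstein objective $\phi(t)=t$, the payoff is the advantage $\mathbb E_\mu D-\mathbb E_{\nu_G}D$. We extend $F$ to mixed strategies by taking expectations.

**Definition 2** (Arora et al., 2017)**.** Mixed strategies $(\mathcal S,\mathcal T)$ form an *$\epsilon$-approximate equilibrium* if there is a value $V$ with $F(\mathcal S,D)\le V+\epsilon$ and $F(G,\mathcal T)\ge V-\epsilon$ for all available $D$ and $G$. It is *pure* if both strategies are.

**The threshold.** For $\beta\in[0,1]$ define
$$\Psi(\beta)=\max_{\theta\in[0,1]}\big\{\phi(\theta)+\beta\phi(1-\theta)\big\}+(1-\beta)\phi(1)-2\phi(1/2). \tag{1}$$
This is the best payoff against a generator whose patch is a perfect sample with probability $\beta$ and an obvious fake otherwise. For $\phi(t)=t$ it equals $1-\beta$. In general it is at least $(1-\beta)(\phi(1)-\phi(1/2))$.

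To handle strides, put
$$m=s\left\lceil\frac{k+w-1}{s}\right\rceil,\qquad \alpha_s=\left(1-\frac{2(w-1)}{m}\right)^r. \tag{2}$$
Then $\alpha_s=\alpha$ whenever $s$ divides $k+w-1$, and in particular when $s=1$.

## 3 Non-existence of equilibrium

### 3.1 Black or White Images

We begin with an easy bound of the right order. Its $1/k$ rate is familiar from the work discussed in the introduction.

**Lemma 1.** *Let $\phi(t)=t$ and $c=1$. Let the target be the all-0 or the all-1 image, each with probability $1/2$. For every $k$-local $G$ there is a 1-Lipschitz discriminator $D$, reading two pixels, with*
$$F(G,D)\ge\frac1{10\lceil k/(w-1)\rceil}.$$

A generator that uses both colors must change color within distance $k$ with constant probability. The discriminator detects either the changes or the missing color. The proofs for this section are in Appendix A.1.

### 3.2 How Often Can a Window Agree?

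To find the exact constant, we run the generator on a torus of side only $m$. This does not change its patch law. On this torus no noise variable is read by all the pixels, so a color that is hard to guess cannot wrap around. When $r=1$, this suggests that at least $2(w-1)$ of the $m$ windows contain a change of color.

When $r\ge2$, counting along rows and columns separately is not enough, because one window can be spoiled in several directions at once. The next lemma shows that no arrangement of colors beats a single box.

**Lemma 2 (Packing).** *Let $w,m$ be positive integers with $a=m-2(w-1)\ge1$. Let $(A_\gamma)$ be subsets of $\mathbb Z_m^r$ such that*

1. *windows with corners in different sets $A_\gamma$ are disjoint;*
2. *the projection of each $A_\gamma$ on each axis has at most $a$ elements.*

*Then $\sum_\gamma|A_\gamma|\le a^r$.*

The proof assigns linearly independent vectors in $\mathbb C^{a^r}$ to the corners. For $r=1$ these form a general-position orthogonal representation of a power of the cycle, in the sense of Lovász, Saks and Schrijver (1989). We then take tensor products, as in Lovász (1979).

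We turn Lemma 2 into a statement about random colorings $(C_v)$. Given $\eta>0$, call a color $\gamma$ *heavy at $v$* if $\Pr[C_v=\gamma]>\eta$. In a given outcome, call a pixel *predictable* if its color is heavy at that pixel. Call a window *good* if it is monochromatic and at most $\eta w^r$ of its pixels are predictable.

**Lemma 3 (Agreement).** *For every $r$ and $\delta\in(0,1)$ there is $\eta=\eta(r,\delta)\in(0,1)$ with the following property. Let $k\ge w\ge 2$ and $m\ge k+w-1$. Let $(h_u)_{u\in\mathbb Z_m^r}$ be independent, and let each $C_v$ be a function of $(h_u)_{u\in v+[k]^r}$ with finitely many values. Then a uniformly random window is good with probability at most*
$$\left(1-\frac{2(w-1)}m\right)^r+\delta .$$

From now on $\eta$ denotes this constant. It does not depend on $k$, $w$ or $m$. The proof gives $\log(1/\eta)=O(r^3\delta^{-2}\log(2r/\delta))$.

### 3.3 The Lower Bound

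**Theorem 3.1.** *Let $c=1$, and let the target be a flat image whose gray level is uniform in $[0,1]$. Fix $\delta\in(0,1)$ and $T\ge1$. There is a family $\mathcal F$ of two-layer convolutional ReLU discriminators, sharing one architecture with $O(Ts^r/(\eta\delta)+rw^r)$ weights, such that the following hold.*

1. *For every mixture $\mathcal S$ of at most $T$ generators that are $(k,s)$-local, some $D\in\mathcal F$ has $F(\mathcal S,D)\ge\Psi(\alpha_s)-4\Delta\delta$.*
2. *Suppose the available generators are $(k,s)$-local and include every constant generator with a flat output. Suppose the available discriminators include $\mathcal F$. If*
$$\epsilon<\tfrac12\Psi(\alpha_s)-2\Delta\delta,$$
*then no $\epsilon$-approximate equilibrium uses at most $T$ generators. In particular, none is pure.*

The discriminator accepts a patch if it is nearly flat and its gray level is not one of the generator's favorites. Almost all real patches pass, and Lemma 3 bounds the fraction of generated patches that do. Conversely, any fixed discriminator is defeated by some flat image. Unlike in Lemma 1, the discriminator's weights are large. Neither their number nor their magnitude depends on $n$, $k$ or the generator's width.

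The generators here can output every image in the support of the target. So a mixture of $\tilde O(p/\epsilon^2)$ of them gives an approximate equilibrium, by the sampling argument of Arora et al. It is the folding step that fails. Part 2 also shows that for fixed $k,w,s,r$ and $\epsilon<\Psi(\alpha_s)/2$, such a mixture needs $\Omega(p)$ components, even if each is arbitrarily wide.

*Remark.* A strided discriminator can be handled by subsampling. In the architecture of Jetchev et al. (2016), both nets have stride $s\ge16$ and fields of side $4s-3$. Keeping every $s$-th pixel, at a suitable offset, gives a game with stride one and $k=w=4$. For that geometry the lower bound holds with $\alpha=1/49$.

## 4 Dead leaves and existence of equilibrium

Imagine that every site drops a *leaf*: a crop of side $k$ from a real image, with an independent random priority. Each pixel shows the highest leaf that covers it. This is the dead leaves model of Matheron (1968); see Bordenave et al. (2006). Its selection rule is also the min-hash of Broder (1997).

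A window meets $(k+w-1)^r$ leaves, and $(k-w+1)^r$ of them cover it entirely. So with probability $\alpha$ the highest of these leaves covers it, and the window shows a real patch. This calculation is classical. Theorem 3.1 shows that no other local rule does better in the worst case. It remains to realize the model as a small net.

**Theorem 4.1.** *Suppose the discriminators are indexed by a subset of the unit ball of $\mathbb R^p$, are $L$-Lipschitz in their parameters, and include the constant $1/2$. For every target and $\delta\in(0,1)$ there is a $k$-local convolutional ReLU generator $G$ with*
$$F(G,D)\le\Psi(\alpha)+4\Delta\delta\quad\text{for all }D.$$
*It has $O(cNk^r+ck^{2r})$ nonzero weights, where $N=O\big(p\,\delta^{-2}\log(2+LL_\phi/(\Delta\delta))\big)$. In any generator class containing $G$, the pair $(G,1/2)$ is an $\epsilon$-approximate pure equilibrium for*
$$\epsilon=\tfrac12\Psi(\alpha)+2\Delta\delta .$$

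As in Arora et al., $N$ sampled crops can stand in for the target, and Gaussian quantiles choose among them. The net has one layer with kernel side $k$, followed by two $1\times1$ layers. For odd $k$, the large kernel can be replaced by $(k-1)/2$ layers with kernel side 3 that copy nearby noise into channels. See Appendix A.2 for the proof.

Since $\delta$ is arbitrary, Theorems 3.1 and 4.1 locate the threshold at $\Psi(\alpha)/2$. They also give a statement that does not mention neural nets.

**Corollary 4.1 (Dead leaves are optimal).** *If $s$ divides $k+w-1$, then*
$$\max_{\text{targets}}\ \inf_{G\ (k,s)\text{-local}}\ d_{TV}(\mu,\nu_G)=1-\left(\frac{k-w+1}{k+w-1}\right)^r .$$

## 5 Infinite mixtures and memorization

A natural response to Theorem 3.1 is to feed one global latent vector to every position, as in Bergmann et al. (2017). This yields an infinite mixture of local generators, which can draw the flat target perfectly. However, the pixels still do not know where they are, except modulo $s$. For large patches, agreeing on a position is as hard as agreeing on a color.

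**Theorem 5.1.** *Let $c=1$, and let the target be the single image $y_v=v_1/n$, where $v_1\in[n]$. Suppose $w\ge s/\eta^2$ and $n\ge w/\delta$. There is one two-layer convolutional ReLU discriminator $D$, with $O(rw^r)$ weights, such that*
$$F(\mathcal S,D)\ge\Psi(\alpha_s)-6\Delta\delta$$
*for every mixture $\mathcal S$ of $(k,s)$-local generators, finite or infinite.*

So for this target the generator loses even with mixed strategies, and by the margin that Theorem 4.1 concedes.

The proof uses only that a small piece of the image reveals its column. Call a finite training set *$w_0$-non-repetitive* if no patch of side $w_0$ occurs in it at two corners with different first coordinates. Generic real-valued images have this property with $w_0=1$.

**Corollary 5.1 (Local generators cannot memorize).** *Let the training set be $w_0$-non-repetitive, with $w-w_0+1\ge s/\eta^2$ and $n\ge w/\delta$. For every mixture of $(k,s)$-local generators, a generated patch occurs in the training set with probability at most*
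$$\left(1-\frac{2(w-w_0)}m\right)^r+2\delta .$$

Dead leaves cut from the training set achieve probability at least $\alpha$. For $s=1$ and $w_0\ll w$ the two bounds nearly coincide. Thus for large patches, every such training set is nearly a worst case in Corollary 4.1.

Kamb and Ganguli (2025) showed that locality and equivariance lead convolutional diffusion models to produce mosaics of training patches. Corollary 5.1 bounds how seamless any such mosaic can be, however the net is trained. The proofs are in Appendix A.3.

## 6 Conclusions

For fully convolutional GANs, the worst-case existence of approximate pure equilibria is decided by the ratio $k/(w-1)$. The guarantee of Arora et al. extends to these nets down to $\epsilon=\Psi(\alpha)/2$ and no further.

The results concern local generators. Dense layers, global attention and normalization across the image fall outside the model, since they let all pixels communicate.

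Three questions remain. When $s$ does not divide $k+w-1$, we only place the threshold between $\Psi(\alpha_s)/2$ and $\Psi(\alpha)/2$. Our $\eta$ is very small, so the sharp constant needs large discriminators in Theorem 3.1 and large patches in Section 5, and we do not know the best dependence on $\delta$. Finally, Lemma 2 relies on the product structure of boxes. We do not know whether dead leaves are optimal for round receptive fields.

## A Omitted Proofs

We use three facts repeatedly.

**Wrapping.** The maps $g_j$ of Definition 1 can be run on $\mathbb Z^r$, or on $\mathbb Z_m^r$ with $m$ as in (2). In each case a window reads $(k+w-1)^r$ distinct noise variables. So the law of its patch depends only on its corner modulo $s$. In particular, the patch laws on $\mathbb Z_m^r$ and $\mathbb Z_n^r$ coincide.

**Finner's inequality** (Finner, 1992)**.** Suppose events $E_1,\dots,E_j$ are determined by subsets of a family of independent variables, and each variable lies in at most $b$ of the subsets. Then $\Pr[\bigcap_lE_l]\le\prod_l\Pr[E_l]^{1/b}$.

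**From tests to payoffs.** Let $\chi$ map patches to $[0,1]$, with $\mu(\chi=1)\ge1-\delta$ and $\nu_G(\chi>0)\le\alpha_s+\delta'$. Let $\theta$ attain the maximum in (1) at $\beta=\alpha_s$. Then $\mathbb E_\mu\phi(\theta\chi)\ge\phi(\theta)-2\Delta\delta$. By monotonicity,
$$\mathbb E_{\nu_G}\phi(1-\theta\chi)\ge\phi(1)-(\alpha_s+\delta')\big(\phi(1)-\phi(1-\theta)\big).$$
Adding the two bounds gives
$$F(G,\theta\chi)\ge\Psi(\alpha_s)-2\Delta(\delta+\delta'). \tag{3}$$

### A.1 Omitted Proofs for Section 3

**Proof of Lemma 1.** Run $G$ on $\mathbb Z^r$. Let $X_j$ be the pixel at $(j(w-1),0,\dots,0)$, let $J=\lceil k/(w-1)\rceil$, and let $\beta=\mathbb EX_0$. Put
$$\psi(y)=\beta(1-y)+(1-\beta)y-2\min\{y,1-y\}.$$
The variables $X_0$ and $X_J$ are independent and identically distributed. Hence
$$J\,\mathbb E|X_0-X_1|\ge\mathbb E|X_0-X_J|\ge\mathbb E(X_0-X_J)^2=2\beta(1-\beta)-2\mathbb E[X_0(1-X_0)]\ge\mathbb E\psi(X_0).$$

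Let $y,y'$ be the pixels at the two ends of a patch's first row, and set $f=\psi(y)/J-|y-y'|$. We have shown that $\mathbb E_{\nu_G}f\le0$. On the target, $\mathbb E_\mu f=(\psi(0)+\psi(1))/(2J)=1/(2J)$. The function $f$ is 5-Lipschitz with values in $[-3/2,1]$, so $D=1/2+f/5$ works. ∎

**Proof of Lemma 2.** Consider
$$P(z)=\prod_{l=a}^{m-1}\sin\left(\frac{\pi l}m-\frac z2\right).$$
There are $2(w-1)$ factors, each a linear combination of $e^{\mathrm iz/2}$ and $e^{-\mathrm iz/2}$. So $P(z)=\sum_{|d|\le w-1}b_de^{\mathrm idz}$ for some coefficients $b_d$. Let
$$\lambda_j=P(2\pi j/m)=\prod_{l=a}^{m-1}\sin\frac{\pi(l-j)}m.$$
Then $\lambda_j>0$ for $0\le j<a$, and $\lambda_j=0$ for $a\le j<m$.

Put $\omega=e^{2\pi\mathrm i/m}$. For $x\in\mathbb Z_m$ define
$$u_x=\big(\sqrt{\lambda_j}\,\omega^{jx}\big)_{0\le j<a}\in\mathbb C^a .$$
Any $a$ of these vectors are linearly independent, since they form a Vandermonde matrix with distinct nodes and rescaled rows. Moreover,
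$$\langle u_x,u_{x'}\rangle=\sum_{j=0}^{m-1}\lambda_j\omega^{j(x-x')}=\sum_{|d|\le w-1}b_d\sum_{j=0}^{m-1}\omega^{j(d+x-x')}.$$
If the arcs $x+[w]$ and $x'+[w]$ are disjoint, then $d+x-x'\not\equiv0\pmod m$ for all $|d|\le w-1$. In that case the inner product is zero.

For $x\in\mathbb Z_m^r$ let $U_x=u_{x_1}\otimes\dots\otimes u_{x_r}$. By condition 2, the family $\{U_x:x\in A_\gamma\}$ is contained in a tensor product of linearly independent families. So it is linearly independent. Disjoint windows have disjoint projections on some axis. So by condition 1, the families for different $\gamma$ are mutually orthogonal. We have found $\sum_\gamma|A_\gamma|$ linearly independent vectors in a space of dimension $a^r$. ∎

**Proof of Lemma 3.** Set
$$J=\lceil4r/\delta\rceil,\qquad R=7r/\delta,\qquad \eta=\left(\frac{\delta}{3R^{rJ}}\right)^J .$$
If $2r(w-1)\le\delta m$, the claimed bound is at least 1 by Bernoulli's inequality. So assume $w-1>\delta m/(2r)$. Let $t=\lceil\delta m/(6r)\rceil$. Then $t-1<(w-1)/3$, and hence $t\le w-1$.

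We examine only a coarse grid of pixels, which keeps $\eta$ independent of $m$. Let $\Gamma_0$ be the set of multiples of $t$ in $[m]$. It has $\lceil m/t\rceil\le R$ elements and meets every arc of length $t$. Let $\Gamma=\xi+\Gamma_0^r$, where $\xi\in\mathbb Z_m^r$ is uniform and independent of $h$.

*Step 1: unpredictable colors rarely wrap around.* Call a set of pixels *scattered* if no noise variable is read by all of them. Let $\mathcal B$ be the event that some scattered set of at most $J$ pixels of $\Gamma$ consists of unpredictable pixels of a single color.

Fix $\xi$ and a scattered set $v^1,\dots,v^j$ with $j\le J$. Necessarily $j\ge2$. Write $p_l(\gamma)=\Pr[C_{v^l}=\gamma]$. Each noise variable is read by at most $j-1$ of these pixels. By Finner's inequality and then AM–GM, the probability that they are all unpredictable and share a color is at most
$$\sum_{\gamma:\,p_j(\gamma)\le\eta}\ \prod_{l=1}^jp_l(\gamma)^{\frac1{j-1}}\le\eta^{\frac1{j-1}}\sum_\gamma\frac1{j-1}\sum_{l=1}^{j-1}p_l(\gamma)\le\eta^{1/J}.$$
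There are at most $R^{rJ}$ such sets. So $\Pr[\mathcal B]\le\delta/3$.

*Step 2: each color misses an arc on each axis.* Suppose $\mathcal B$ does not occur. Let $S_\gamma$ be the set of unpredictable pixels of $\Gamma$ with color $\gamma$. Fix an axis $i$. A pixel $v$ reads no variable whose $i$-th coordinate lies in the arc $v_i+\{k,\dots,m-1\}$, which has length $m-k\ge w-1$.

We claim that these arcs, for $v\in S_\gamma$, do not cover $\mathbb Z_m$. Otherwise take a minimal subcover. Among three arcs of equal length through one point, one lies in the union of the other two. So the subcover covers each point at most twice, and it has at most $2m/(w-1)\le J$ arcs. The corresponding pixels form a scattered set, so $\mathcal B$ occurs. This is a contradiction.

Thus some residue $z$ lies in $v_i+[k]$ for all $v\in S_\gamma$. The $i$-th projection of $S_\gamma$ then lies in $z-[k]$, so it misses an arc $I$ of length $w-1$.

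*Step 3: packing.* Continue to assume that $\mathcal B$ does not occur. Call a window *clean* if it is monochromatic and contains no predictable pixel of $\Gamma$. Let $A_\gamma$ be the set of corners of clean windows of color $\gamma$.

Shift coordinates so that the arc from Step 2 is $I=\{0,\dots,w-2\}$. If $x_i\in\{t-w,\dots,w-1-t\}$, then $x_i+[w]$ contains $t$ consecutive residues of $I$. The window at $x$ then contains a pixel of $\Gamma$ whose $i$-th coordinate is in $I$. That pixel is not in $S_\gamma$, so $x\notin A_\gamma$. Hence every projection of $A_\gamma$ has at most $m-2(w-t)$ elements.

Monochromatic windows of different colors are disjoint, and so are smaller windows with the same corners. Lemma 2, applied with window side $w-t+1$, bounds the fraction of clean windows by
$$\left(1-\frac{2(w-t)}m\right)^r\le\left(1-\frac{2(w-1)}m\right)^r+\frac{2r(t-1)}m\le\left(1-\frac{2(w-1)}m\right)^r+\frac\delta3 .$$

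*Step 4: good windows are usually clean.* Fix $h$ and a good window. Over the choice of $\xi$, each pixel lies in $\Gamma$ with probability at most $R^r/m^r$. So the window fails to be clean with probability at most $\eta w^rR^r/m^r\le\eta R^r\le\delta/3$.

Adding the bounds from Steps 1, 3 and 4 proves the lemma. ∎

**Proof of Theorem 3.1.** Divide $[0,1]$ into $q=\lceil2Ts^r/(\eta\delta)\rceil$ equal bins, and let $M=4q/\delta$. For any union $U$ of interiors of bins, define
$$\tau(z)=\min\{1,\ M\operatorname{dist}(z,\mathbb R\setminus U)\},\qquad \chi(y)=\sigma\Big(\tau(y_0)-M\sum_{u\sim v}|y_u-y_v|\Big).$$
Let $\mathcal F$ consist of the functions $\theta\chi$ for all such $U$, with $\theta$ as in (3).

The function $\tau$ is piecewise linear, with breakpoints among $j/q$ and $j/q\pm1/M$. So a first layer with $O(q+r)$ ReLU channels provides its pieces and the absolute differences. The second layer sums them using $O(q+rw^r)$ weights.

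*Part 1.* Given $\mathcal S$, discard every bin in which some pixel of some component falls with probability more than $\eta$. Each component has at most $s^r$ distinct pixel laws. So at most $Ts^r/\eta\le\delta q/2$ bins are discarded. Let $U$ be the union of the interiors of the remaining bins.

A real patch has $\chi=1$ unless its gray level lies in a discarded bin or within $1/M$ of an endpoint of a bin. This has probability at most $\delta/2+2q/M=\delta$.

If $\chi(y)>0$, then every pixel of the patch satisfies
$$|y_v-y_0|\le\sum_{u\sim u'}|y_u-y_{u'}|<\operatorname{dist}(y_0,\mathbb R\setminus U).$$
So all its pixels lie in one remaining bin. Wrap any component $G$ onto $\mathbb Z_m^r$, and color each pixel by its bin. A window with $\chi>0$ is monochromatic and has no predictable pixel. Lemma 3 gives $\nu_G(\chi>0)\le\alpha_s+\delta$. Now apply (3) and average over the components.

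*Part 2.* Let $(\mathcal S,\mathcal T)$ be an $\epsilon$-approximate equilibrium with value $V$ that uses at most $T$ generators. Part 1 gives $V+\epsilon\ge\Psi(\alpha_s)-4\Delta\delta$.

Let $G_z$ output the flat image of level $z$, with $z$ uniform in $[0,1]$. For every $D$, concavity gives
$$\mathbb E_zF(G_z,D)=\mathbb E_\mu[\phi(D)+\phi(1-D)]-2\phi(1/2)\le0 .$$
Hence $V-\epsilon\le\mathbb E_zF(G_z,\mathcal T)\le0$. Subtracting gives $2\epsilon\ge\Psi(\alpha_s)-4\Delta\delta$. ∎

### A.2 Omitted Proofs for Section 4

**Proof of Theorem 4.1.**

*Choosing the leaves.* Draw independent crops $Y^1,\dots,Y^N$ of side $k$, each from a target image at a uniformly random position. Let $\hat\mu$ be the law of a uniformly random patch inside a uniformly random one of these crops.

For fixed $D$, the quantity $\mathbb E_{\hat\mu}\phi(1-D)$ is an average of $N$ independent variables in $[-\Delta,\Delta]$, each with mean $\mathbb E_\mu\phi(1-D)$. By Hoeffding's inequality, it deviates from this mean by more than $\Delta\delta$ with probability at most $2e^{-N\delta^2/2}$. The parameter set has a net of radius $\rho=\Delta\delta/(2LL_\phi)$ with at most $(1+2/\rho)^p$ points. Moving to the nearest point of the net changes each expectation by at most $\Delta\delta/2$. So for $N$ as in the statement, we can fix crops such that
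$$\big|\mathbb E_{\hat\mu}\phi(1-D)-\mathbb E_\mu\phi(1-D)\big|\le2\Delta\delta\quad\text{for all }D. \tag{4}$$

*The ideal generator.* Let $h_u=(\pi_u,b_u)\in\mathbb R^2$. Split the line at $z_1<\dots<z_{N-1}$ into $N$ intervals of equal Gaussian measure. Let $i(b)$ be the index of the interval containing $b$. For $j\in[k]^r$ write $\bar j=(k-1,\dots,k-1)-j$. Define
$$G_0(h)_v=Y^{i(b_{v+j})}_{\bar j},\qquad\text{where } j\in[k]^r\text{ maximizes }\pi_{v+j}.$$
In other words, site $u$ lays its crop on the pixels $u-[k]^r$ with priority $\pi_u$.

The window $[w]^r$ reads the sites $[k+w-1]^r$. Among these, the site of highest priority is uniform and independent of all the $b_u$. With probability $\alpha$ it lies in $\{w-1,\dots,k-1\}^r$, and then every pixel of the window selects it. Conditionally on this event, the patch has law $\hat\mu$. By monotonicity of $\phi$ and (4),
$$F(G_0,D)\le\mathbb E_\mu[\phi(D)+\alpha\phi(1-D)]+(1-\alpha)\phi(1)-2\phi(1/2)+2\Delta\delta\le\Psi(\alpha)+2\Delta\delta .$$

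*The ReLU net.* Take a small $\zeta>0$. Let $f_j:\mathbb R\to[0,1]^c$ equal $Y^{i(b)}_{\bar j}$ outside the intervals $[z_i,z_i+\zeta]$, and interpolate linearly on them. It is an affine combination of the functions $\sigma(b-z_i)$ and $\sigma(b-z_i-\zeta)$. In each channel, set
$$G(h)_v=\min\Bigg\{1,\ \sum_{j\in[k]^r}\sigma\Big(f_j(b_{v+j})-M\sum_{j'\in[k]^r}\sigma(\pi_{v+j'}-\pi_{v+j})\Big)\Bigg\}.$$
The first layer has $O(Nk^r+k^{2r})$ channels, each with $O(1)$ nonzero weights. The second has $ck^r$ channels, each with $O(N+k^r)$ inputs. The third sums and clips, using $\min\{1,z\}=1-\sigma(1-z)$. This gives the stated size.

Suppose the priorities read by a window differ pairwise by at least $1/M$, and none of its $b_u$ lies in an interpolation interval. Then at each pixel the maximizing $j$ has penalty $0$, and every other $j$ has penalty at least $1$. So $G$ and $G_0$ agree on the window. For $M$ large and $\zeta$ small, this happens with probability at least $1-\delta$. Hence $F(G,D)\le F(G_0,D)+2\Delta\delta\le\Psi(\alpha)+4\Delta\delta$.

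Finally, $F(G',1/2)=0$ for every $G'$. So Definition 2 holds with $V=\epsilon=\Psi(\alpha)/2+2\Delta\delta$. ∎

**Proof of Corollary 4.1.** In $G_0$, let each $b_u$ generate a fresh crop from the target. This is possible because the maps in Definition 1 are arbitrary. Then $\nu_{G_0}\ge\alpha\mu$ as measures, so $d_{TV}(\mu,\nu_{G_0})\le1-\alpha$. For the lower bound, apply part 1 of Theorem 3.1 to one channel, with $\phi(t)=t$ and $T=1$, and let $\delta\to0$. ∎

### A.3 Omitted Proofs for Section 5

Say that an integer-valued field $\Lambda$ *counts columns* on the window at $x$ if $\Lambda_{x+u}=\Lambda_x+u_1$ for all $u\in[w]^r$.

**Lemma 4.** *Let $\Lambda$ be an integer-valued field of the form in Definition 1, and suppose $w\ge s/\eta^2$. Then $\Lambda$ counts columns on a uniformly random window with probability at most $\alpha_s+\delta$.*

*Proof.* Wrap $\Lambda$ onto $\mathbb Z_m^r$, and color pixel $v$ by $C_v=(\Lambda_v-v_1)\bmod m$. A window on which $\Lambda$ counts columns is monochromatic.

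Let $H_v$ be the set of residues that $\Lambda_v\bmod m$ takes with probability more than $\eta$. This set has at most $1/\eta$ elements and depends only on $v\bmod s$. Pixel $v$ is predictable exactly when $\Lambda_v\bmod m\in H_v$.

Consider a line of such a window parallel to the first axis. The sets $H_v$ along it contain at most $s/\eta$ residues in total. The $w\le m$ values of $\Lambda$ along it are distinct modulo $m$. So the line has at most $s/\eta\le\eta w$ predictable pixels. Summing over lines shows that the window is good, and Lemma 3 applies. ∎

**Proof of Theorem 5.1.** Let $D=\theta\chi$, with $\theta$ as in (3) and
$$\chi(y)=\sigma\Big(1-\frac1\delta\sum_{u\sim v}\big|n(y_u-y_v)-(u_1-v_1)\big|\Big).$$
A real patch has $\chi=1$ unless its window crosses from column $n-1$ to column $0$. This has probability $(w-1)/n\le\delta$.

Let $G$ be $(k,s)$-local. Put $\Lambda_v=\lfloor nG(h)_v+\xi\rfloor$, where $\xi$ is uniform in $[0,1)$ and independent of $h$. For reals $z,z'$ and an integer $d$,
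$$\Pr_\xi\big[\lfloor z+\xi\rfloor-\lfloor z'+\xi\rfloor\ne d\big]\le|z-z'-d| .$$
By a union bound over adjacent pairs, $\Lambda$ counts columns on any window with $\chi>0$, except with probability at most $\delta$ over $\xi$. For each fixed $\xi$, Lemma 4 applies to $\Lambda$. Therefore $\nu_G(\chi>0)\le\alpha_s+2\delta$, and (3) gives $F(G,D)\ge\Psi(\alpha_s)-6\Delta\delta$. Since $D$ does not depend on $G$, the bound holds for every mixture. ∎

**Proof of Corollary 5.1.** It suffices to treat a single generator. For a patch $y$ of side $w_0$, let $\operatorname{col}(y)\in\mathbb Z_n$ be the first coordinate of the corners at which it occurs in the training set. Set $\operatorname{col}(y)=0$ if it does not occur. Take $\xi$ uniform in $\mathbb Z_n$ and independent of $h$. Let $\Lambda_v\in[n]$ be the representative of
$$\operatorname{col}\big(G(h)|_{v+[w_0]^r}\big)+\xi .$$
For each fixed $\xi$, this field is $(k+w_0-1,s)$-local.

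Suppose the window of side $w$ at $x$ shows a training patch. Then $\Lambda$ counts columns on the window of side $w-w_0+1$ at $x$, unless its values pass from $n-1$ to $0$. That exception has probability at most $w/n\le\delta$ over $\xi$.

Apply Lemma 4 with $k+w_0-1$ and $w-w_0+1$ in place of $k$ and $w$. Their sum is unchanged, and so is $m$. The lemma gives the bound $(1-2(w-w_0)/m)^r+\delta$, and adding the exceptional probability completes the proof. ∎
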